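# A Short Proof of the Policy Regret Bound for Partially Observable Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora (2026) showed that an epoch-based optimistic maximum-likelihood algorithm has $\tilde O(\sqrt T)$ policy regret in partially observable Markov games against bounded-memory adversaries. We give a short, self-contained proof of this theorem, including its bound on the number of deployed policies. The termination test keeps the deployed model close to the maximum likelihood before every episode, so the analysis can be indexed by episodes instead of epochs. This removes the per-epoch error cap, the weighted Eluder lemma, and every use of Freedman's inequality. The resulting bound has explicit constants, saves a factor $\log T$, and holds for all $T$ at once. We also resolve an ambiguity in how the original statement normalizes operator errors.

## 1 Introduction

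A learner facing an adaptive opponent changes its environment whenever it changes its policy. Policy regret (Arora et al., 2012) accounts for this by evaluating each comparator against the response that the comparator would provoke. In a partially observable Markov game (POMG), the learner must infer both this response and the hidden dynamics from its own observations.

**The Challenge of Rare Switching.** An opponent with memory $m$ needs $m-1$ episodes to settle after a policy change, so the learner should switch rarely. Arora (2026) holds one optimistic policy per epoch and abandons it when a likelihood test rejects the model behind it. The main result of that paper, Theorem 3.3, states that with probability at least $1-2\delta$,

$$
\begin{aligned}
PR(T)&\le C\Big(H\sqrt{\bar\beta_Td_ET}\,\log T+mHS_T\Big),\\
S_T&\le 1+\log_2(2T)+\tilde O\Big(\tfrac{B_0}{1+mB_0}\sqrt{\bar\beta_Td_ET}\Big).
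\end{aligned}\tag{1}
$$

Here $H$ is the episode length, $\bar\beta_T$ a confidence radius, $d_E$ an Eluder dimension, $B_0$ a bound on log-likelihood ratios, and $S_T$ the number of deployed policies.

**From Epochs to Episodes.** The original proof treats each epoch as one weighted query. Fitting earlier epochs does not control the current one, so that proof needs a separate probabilistic cap on each epoch's error and a new Eluder lemma for capped weights. If each episode is a query, the past includes the current epoch, and the test itself certifies the fit to that past. Xiong et al. (2023) use this principle for rare switching with squared losses. We show that it also gives a direct proof of (1).

### 1.1 Our Contributions

**A short proof.** We derive both parts of (1) from three elementary lemmas, each proved in full. The only external probabilistic result is Ville's inequality.

**A direct switch count.** One bounded statistic controls all terminations together. Its conditional mean is the total variation error that already bounds the regret.

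**A sharper statement.** The factor $\log T$ disappears, as do the logarithms hidden in the bound on $S_T$. The deviation term in the test's threshold may be set to zero.

**Paper Organization.** Section 2 sets up the model, and Section 3 states the algorithm and the theorem. Appendix A discusses earlier work, and Appendix B contains the whole proof. Appendix C concerns the normalization of operator errors and is not used in the proof.

## 2 Problem Setup

The definitions follow Arora (2026).

### 2.1 Partially Observable Markov Games

All state, action and observation spaces are finite. An episode has $H$ steps and starts from a fixed state distribution. At step $h$, the state $s$ independently emits $o_h\sim E^A_h(\cdot|s)$ to the learner and $o'_h\sim E^B_h(\cdot|s)$ to the adversary. The players choose actions $a_h$ and $b_h$ from their own histories, and the next state is drawn from $\mathbb T_h(\cdot|s,a_h,b_h)$. The learner earns $r_h(o_h)\in[0,1]$. We write $\tau_h=(o_1,a_1,\dots,o_h,a_h)$ and $\tau=\tau_H$.

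### 2.2 Adaptive Adversaries and Policy Regret

The learner chooses policies from a class $\Pi$. The adversary's policy is a fixed function of the learner's last $m$ policies, including the current one. From the $m$-th consecutive play of $\pi$ onward, it is therefore a *stationary response* to $\pi$.

A model $\xi=(\theta,\Phi)\in\Xi=\Theta\times\Psi$ consists of world kernels $\theta=(\mathbb T_h,E^A_h,E^B_h)_h$ and stationary responses $g^\Phi_h(\cdot\mid\cdot,\pi)$. It determines a law $P^\pi_\xi$ for $\tau$ and an expected total reward $V^\pi(\xi)$. For the true model $\xi^*=(\theta^*,\Phi^*)$, we write $P^\pi_*$ for this law and $\mathbb E^\pi$ for its expectation.

The regret of an episode is $\max_\pi V^\pi(\xi^*)$ minus the expected reward under the two policies actually played. The policy regret $PR(T)$ is the sum of these regrets.

### 2.3 Observable Operators and Causal Decomposition

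An augmented state $(s,\tau^A,\tau^B)$ records the latent state and both players' histories. The *world channel* $W^\theta_h(o,a)$ is the linear map that sends the unit vector at $(s,\tau^A,\tau^B)$ to the vector with entry

$$E^A_h(o|s)\,E^B_h(o'|s)\,\mathbb T_h(s'|s,a,b)\quad\text{at}\quad\big(s',(\tau^A,o,a),(\tau^B,o',b)\big)$$

for each $s',o',b$. The *adversary channel* $G^{\Phi,\pi}_h$ is the diagonal map that multiplies this entry by $g^\Phi_h(b\mid\tau^B,o',\pi)$. (The original definition carries a second copy of the index $b$, which changes no norm.) The observable operator is

$$J^{\xi,\pi}_h(o,a)=G^{\Phi,\pi}_hW^\theta_h(o,a).$$

Let $q_h$ be the true conditional law of the augmented state after step $h$, given $\tau_h$. All models share $q_0$.

### 2.4 Uniform Eluder Dimension

Given $\pi$ and a trajectory, a family of operators $M(o,a)$ can be measured at step $h$ in two ways:

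$$
|M|_h=\begin{cases}\sum_{o,a}\pi_h(a|\tau_{h-1},o)\,\|M(o,a)q_{h-1}\|_1&\text{(summed)},\\[3pt] \|M(o_h,a_h)q_{h-1}\|_1&\text{(sampled)}.\end{cases}
$$

Arora (2026) defines the errors in the sampled form, but the telescoping bound in that paper's simulation lemma needs the summed form. Our proof covers both. Fix either convention and put

$$F^W_\theta(\pi)=\sum_{h=1}^H\mathbb E^\pi\big|W^\theta_h-W^{\theta^*}_h\big|_h,\qquad F^G_\Phi(\pi)=\sum_{h=1}^H\mathbb E^\pi\big|(G^{\Phi,\pi}_h-G^{\Phi^*,\pi}_h)W^{\theta^*}_h\big|_h .$$

A sequence $x_1,\dots,x_k$ is *$\varepsilon$-independent* for a class $\mathcal F$ if for every $i$ some $f\in\mathcal F$ satisfies $\sum_{j<i}f(x_j)^2\le\varepsilon^2$ and $f(x_i)>\varepsilon$. The Eluder dimension $\dim_E(\mathcal F,\alpha)$ is the greatest length of such a sequence over all $\varepsilon\ge\alpha$.

Let $d^W$ and $d^G$ be the dimensions of $\{F^W_\theta\}_\theta$ and $\{F^G_\Phi\}_\Phi$ at scale $1/(2T)$, each maximized over $\xi^*$. Put $d_E=d^W+d^G$. We read $d_E$ as $1$ if this sum is zero, as the original proof implicitly does.

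## 3 Algorithm and Upper Bound

Number the data-collection episodes $t=1,2,\dots$. Let $\pi^t,\xi^t,\tau^t$ be the policy, deployed model and trajectory of episode $t$. The log-likelihood and the *deficit* of a model after $n$ such episodes are

$$L_n(\xi)=\sum_{t\le n}\log P^{\pi^t}_\xi(\tau^t),\qquad \Gamma_n(\xi)=\max_{\xi'\in\Xi}L_n(\xi')-L_n(\xi)\ \ge 0 .$$

*Checkpoint* $(e,j)$ is the moment when epoch $e$ has collected $j\ge0$ trajectories. If the dataset then has size $n$, define

$$\ell(n)=\lceil\log_2(n+2)\rceil,\qquad \delta_{e,0}=\frac{\delta}{2e^2},\qquad \delta_{e,j}=\frac{\delta_{e,0}}{2j(j+1)}\quad(j\ge1),$$

$$\beta_{e,j}=c\Big(\log\mathcal N(2^{-\ell(n)})+\log\frac1{\delta_{e,j}}+mB_0\Big).$$

Here $c\ge16$, and $\mathcal N(\epsilon)$ is the size of a smallest $\epsilon$-net of $\Xi$ in operator norm.

**Algorithm 1** (Arora, 2026). For $e=1,2,\dots$, with $n$ always denoting the current dataset size:

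1. Choose $(\pi_e,\xi_e)$ to maximize $V^\pi(\xi)$ subject to $\Gamma_n(\xi)\le\beta_{e,0}$.
2. Play $\pi_e$ for $m-1$ warm-up episodes and discard their data.
3. For $j=1,\dots,2^e$, play $\pi_e$ and record the trajectory. Terminate the epoch if
$$\Gamma_n(\xi_e)>2\beta_{e,j}+C_0B_0\log(1/\delta_{e,j}).$$

As in the original analysis, $T$ counts data-collection episodes, and $PR(T)$ also charges the warm-up episodes that precede them. Let $S_T$ be the number of epochs started. Define

$$\beta_T=c\Big(\log\mathcal N\big(\tfrac1{2T+4}\big)+5\log(2T)+\log\tfrac1\delta+mB_0\Big),\qquad\bar\beta_T=H\beta_T .$$

If $e,j,n\le T$, then $2^{-\ell(n)}\ge1/(2T+4)$ and $1/\delta_{e,j}\le8T^4/\delta$, so $\beta_{e,j}\le\beta_T$.

### 3.1 Main Result: Upper Bound

We need only the following part of the original hypotheses. The posterior-Lipschitz and weak-revealing conditions are not used.

**Assumption 3.1 (Statistical Regularity).** There are constants $B_0\ge1$ and $c_{\rm KL}>0$ such that, for all $\xi=(\theta,\Phi),\,\xi'\in\Xi$, all $\pi\in\Pi$, and all $\tau$ in the support of $P^\pi_*$:

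- **(a)** $\xi^*\in\Xi$.
- **(b)** Every $\mathcal N(\epsilon)$ is finite, and $|\log P^\pi_\xi(\tau)-\log P^\pi_{\xi'}(\tau)|\le B_0\|\xi-\xi'\|$.
- **(c)** $|\log(P^\pi_*(\tau)/P^\pi_\xi(\tau))|\le B_0$, and $P^\pi_*(\tau)$ is uniformly bounded away from zero.
- **(d)** $\mathrm{KL}(P^\pi_*\|P^\pi_\xi)\ge c_{\rm KL}\sum_h\mathbb E^\pi\big[|M_h|_h^2\big]$, both for $M_h=J^{\xi,\pi}_h-J^{\xi^*,\pi}_h$ and for $M_h=W^\theta_h-W^{\theta^*}_h$.

We take $c_{\rm KL}\le1$ without loss of generality. In the summed convention, put $\lambda=1$. In the sampled convention, put $\lambda=1/p$, where $p$ is the infimum of the nonzero probabilities $P^\pi_*(o_h|\tau_{h-1})$. Part (c) gives $p>0$.

**Theorem 3.2 (Policy Regret Upper Bound).** *Under Assumption 3.1, run Algorithm 1 with any $c\ge16$ and $C_0\ge0$. Let $C=23\lambda B_0\sqrt{(3+C_0)/c_{\rm KL}}$. With probability at least $1-2\delta$, for all $T\ge1$,*

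$$
\begin{aligned}
PR(T)&\le CH\sqrt{\bar\beta_Td_ET}+(m-1)HS_T,\\
S_T&\le1+\log_2T+\frac Cm\sqrt{\bar\beta_Td_ET}.
\end{aligned}
$$

*In particular, $PR(T)\le2CH\sqrt{\bar\beta_Td_ET}+(m-1)H\log_2(2T)$.*

Since $1/m\le2B_0/(1+mB_0)$, the theorem implies both parts of (1), with no relation required among $m$, $B_0$ and $T$.

The original $C_0$ is an absolute constant. So in the summed convention, $C$ depends only on $B_0$ and $c_{\rm KL}$, as the original statement requires. The same holds in the sampled convention when $B_0$ is taken from the probability floor in (c), because $B_0\ge\log(1/p)$ gives $\lambda\le\exp(B_0)$. If the constant may not depend on that floor at all, the sampled version of (1) is false (Appendix C).

The proof has three steps.

*The deployed model always fits the past.* Before each episode, it has either just been selected or just passed the test. Its deficit is therefore small.

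*Large errors are rare.* An unweighted pigeonhole argument bounds the total variation errors of the deployed models. By optimism, these errors bound the regret.

*The same errors pay for the switches.* Each termination requires a bounded statistic to accumulate $7m$ units. The conditional mean of that statistic is the total variation error.

## 4 Conclusion

The termination test lets a rarely switching optimistic learner be analyzed as though it replanned in every episode. The game structure enters only through Lemma B.1. The rest of the argument applies to any likelihood model that satisfies Assumption 3.1(a)–(c) and the two comparisons in that lemma.

## A Related Work

Nguyen-Tang and Arora (2024; 2025) studied policy regret in fully observed Markov games. Arora (2026) treats partial observability and gives the only earlier proof of (1) that we know. The algorithm, the two channels and the triangle inequality between them come from that paper. So does the idea of paying for terminations with the $mB_0$ term in the radius and comparing the resulting evidence with total variation.

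**Low-Switching Reinforcement Learning.** The closest method is that of Xiong et al. (2023). They switch when the deployed hypothesis has a large excess loss, and observe that until then it fits all the data. He et al. (2024) develop related ideas for average-reward problems. Step 1 below is the same observation for the likelihood deficit. These papers analyze other algorithms under other complexity conditions, and we use none of their theorems.

**Likelihood Methods and Eluder Dimension.** Our three lemmas rest on known ideas. Operator telescoping is standard for optimistic MLE (Liu et al., 2022; 2023). The comparison of KL and Hellinger divergences under bounded ratios is classical (Birgé and Massart, 1998). Lemma B.2 is a time-uniform form of the square-root likelihood argument; see Zhang (2006). Arora (2026) uses that argument to keep the true model in the confidence set, but discards its divergence term, which we retain. Lemma B.3 is due to Russo and Van Roy (2013); see also Foster and Rakhlin (2023, Lemma 5.1).

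Our contribution is to show that these tools, together with the count in Step 3, suffice for the full theorem. Table 1 compares the two proofs.

*Table 1: The two proofs of (1).*

| Task | Arora (2026) | This paper |
|---|---|---|
| Validity and past fit | Hellinger bounds at and within epochs, plus Freedman over nets | One bound (Lemma B.2) |
| Error in the current epoch | Cap lemma, by upper-tail Freedman | No separate argument |
| Summing errors | Weighted Eluder lemma, with dyadic buckets for values and weights | Unweighted pigeonhole |
| Counting terminations | Lower-tail Freedman at every time in every epoch | One bounded sum |

## B Proof of Theorem 3.2

Let $\mathbb E_{t-1}$ condition on everything before data-collection episode $t$. Under this conditioning $(\pi^t,\xi^t)$ is fixed, and the warm-up ensures that $\tau^t\sim P_*^{\pi^t}$.

Ville's inequality (Ville, 1939) says that a nonnegative martingale started at $1$ ever reaches $1/\eta$ with probability at most $\eta$. For a bounded adapted sequence $(Z_t)$, apply it to $\prod_{t\le n}\exp(Z_t)/\mathbb E_{t-1}\exp(Z_t)$. With probability at least $1-\eta$,

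$$\sum_{t\le n}Z_t\le\sum_{t\le n}\log\mathbb E_{t-1}\exp(Z_t)+\log\frac1\eta\qquad\text{for all }n.\tag{2}$$

We also use the following rearrangement of $1+y\le\exp(y)$:

$$y\le(1+y)\big(1-\exp(-y)\big)\qquad(y\in\mathbb R).\tag{3}$$

### B.1 Auxiliary Lemmas

Write $\mathrm{TV}(P,Q)=\sum_\tau(P(\tau)-Q(\tau))_+$, and define

$$D_\xi(\pi)=-2\log\mathbb E^\pi\sqrt{P^\pi_\xi(\tau)/P^\pi_*(\tau)}\ \ge0 .$$

**Lemma B.1 (Channel Comparisons).** *For all $\xi=(\theta,\Phi)$ and $\pi$,*

$$\mathrm{TV}(P^\pi_*,P^\pi_\xi)\le\lambda\big(F^W_\theta(\pi)+F^G_\Phi(\pi)\big),\qquad \max\{F^W_\theta(\pi),F^G_\Phi(\pi)\}^2\le\frac{16HB_0}{c_{\rm KL}}D_\xi(\pi).$$

*Proof.* Suppress $\xi$ and $\pi$, mark true quantities with a star, and put $F=\sum_h\mathbb E|J_h-J^*_h|_h$. We have $J-J^*=G(W-W^*)+(G-G^*)W^*$, and $G$ is diagonal with entries in $[0,1]$. Hence

$$|F-F^G|\le F^W.\tag{4}$$

For the first claim, let $K_h=\pi_h(a_h|\tau_{h-1},o_h)J_h(o_h,a_h)$. The rules of the game give $P(\tau)=\mathbf 1^\top K_H\cdots K_1q_0$ and $K^*_h\cdots K^*_1q_0=P_*(\tau_h)q_h$. So on the support of $P_*$,

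$$P(\tau)-P_*(\tau)=\sum_hP_*(\tau_{h-1})\,\mathbf 1^\top K_H\cdots K_{h+1}(K_h-K^*_h)q_{h-1}.$$

A column of $J_i(o,a)$ with latent state $s$ sums to $E^A_i(o|s)$. Therefore $\sum_{o_i,a_i}\|K_iv\|_1\le\|v\|_1$ for every $v$. Take absolute values above, sum over the support of $P_*$, and use this inequality to sum out steps $H,\dots,h+1$. This gives

$$\mathrm{TV}(P_*,P)\le\sum_h\ \sum_{\tau_h:\,P_*(\tau_h)>0}P_*(\tau_{h-1})\,\|(K_h-K^*_h)q_{h-1}\|_1 .$$

In the summed convention, the right side is at most $F$. In the sampled convention, $F$ is the same sum with each term multiplied by $P_*(o_h|\tau_{h-1})\ge p$. In both cases $\mathrm{TV}\le\lambda F$, and (4) gives the first claim.

For the second claim, Cauchy–Schwarz and Assumption 3.1(d) bound both $F^2$ and $(F^W)^2$ by $H\,\mathrm{KL}/c_{\rm KL}$. Then (4) gives $(F^G)^2\le4H\,\mathrm{KL}/c_{\rm KL}$. It remains to show $\mathrm{KL}\le4B_0D$.

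Put $x=\log(P_*(\tau)/P(\tau))\le B_0$ and $u=1-\exp(-x/2)$. By (3), $x\le(2+x)u$. If $x\ge0$, multiplying by $u$ gives $xu\le(2+B_0)u^2$. If $x<0$, the same bound follows from $2u\le x<0$. Thus $x\le2u+(2+B_0)u^2$. Since $\mathbb E\exp(-x)\le1$, we have

$$\mathbb Eu^2\le2\,\mathbb Eu=2\big(1-\exp(-D/2)\big)\le D.$$

Hence $\mathrm{KL}=\mathbb Ex\le(3+B_0)D\le4B_0D$. ∎

Let $X_t(\xi)=\log\big(P^{\pi^t}_*(\tau^t)/P^{\pi^t}_\xi(\tau^t)\big)$. By the definition of the deficit,

$$\sum_{t\le n}X_t(\xi)=\Gamma_n(\xi)-\Gamma_n(\xi^*).\tag{5}$$

**Lemma B.2 (Likelihood Concentration).** *With probability at least $1-\delta$, at every checkpoint $(e,j)$, with dataset size $n$, and for every $\xi\in\Xi$,*

$$\Gamma_n(\xi^*)+\sum_{t\le n}D_\xi(\pi^t)\le\Gamma_n(\xi)+\beta_{e,j}/8 .$$

*In particular, taking $\xi$ to maximize $L_n$ gives $\Gamma_n(\xi^*)\le\beta_{e,j}/8$.*

*Proof.* For each $\ell\ge1$, fix a smallest $2^{-\ell}$-net. For each of its points $\xi'$, apply (2) with $Z_t=-X_t(\xi')/2$ and $\eta=\delta/(2\ell^2\mathcal N(2^{-\ell}))$. The failure probabilities total at most $\delta$. Outside these failures, for all $\ell$, $\xi'$ and $n$,

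$$\sum_{t\le n}D_{\xi'}(\pi^t)\le\sum_{t\le n}X_t(\xi')+2\log\mathcal N(2^{-\ell})+2\log(2\ell^2/\delta).$$

Take $\ell=\ell(n)$ and let $\xi'$ be the net point nearest to $\xi$. By Assumption 3.1(b), replacing $\xi'$ by $\xi$ moves every log-likelihood, and hence every $X_t$ and $D$, by at most $B_02^{-\ell}$. Since $n\le2^\ell$, the replacement costs at most $2B_0$.

Next we check that $2\ell^2/\delta\le1/\delta_{e,j}$. If $j=0$, the epoch caps give $n+2\le2^e$, so $\ell\le e$. If $j\ge1$, they give $\ell\le e+1\le2e$, while $\delta_{e,j}\le\delta/(8e^2)$. The total additive term is therefore at most $2\beta_{e,j}/c\le\beta_{e,j}/8$. Now use (5). ∎

**Lemma B.3 (Eluder Counting).** *Let $R>0$, and suppose that $f_t\in\mathcal F$ and $\sum_{s<t}f_t(x_s)^2\le R$ for all $t\le T$. If $\varepsilon\ge\alpha$, then at most $\lceil R/\varepsilon^2\rceil\dim_E(\mathcal F,\alpha)$ indices $t\le T$ satisfy $f_t(x_t)>\varepsilon$.*

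*Proof.* Start with $\lceil R/\varepsilon^2\rceil$ empty lists and process these indices in order. When $t$ arrives, the lists hold disjoint sets of earlier indices, so some list has $\sum_{s\in\text{list}}f_t(x_s)^2\le\varepsilon^2$. Append $t$ to it. The queries in each list remain $\varepsilon$-independent, so no list grows longer than $\dim_E(\mathcal F,\alpha)$. ∎

### B.2 Regret and Switch Count

*Proof of Theorem 3.2.* Define

$$\Delta_t=\mathrm{TV}\big(P^{\pi^t}_*,P^{\pi^t}_{\xi^t}\big),\qquad U_t=\big(1-\exp(-X_t(\xi^t))\big)_+\in[0,1].$$

Then $\mathbb E_{t-1}U_t=\Delta_t$ and $\exp(U_t)\le1+2U_t$. By (2), with probability at least $1-\delta$,

$$\sum_{t\le T}U_t\le2\sum_{t\le T}\Delta_t+\log\frac1\delta\qquad\text{for all }T.\tag{6}$$

Assume (6) and the conclusion of Lemma B.2, which hold together with probability at least $1-2\delta$. The rest of the proof is deterministic. Fix $T$ and put $A_T=C\sqrt{\bar\beta_Td_ET}$.

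**Step 1: The deployed model always fits the past.** Before episode $t\le T$, the model $\xi^t$ has either just been selected or just passed the test. In both cases $\Gamma_{t-1}(\xi^t)\le(2+C_0B_0)\beta_T$. Lemma B.2 then gives

$$\sum_{s<t}D_{\xi^t}(\pi^s)\le(3+C_0)B_0\beta_T .$$

By Lemma B.1, each of the two channel errors $f_t$ of $\xi^t$ satisfies

$$\sum_{s<t}f_t(\pi^s)^2\le R:=16(3+C_0)B_0^2\,\bar\beta_T/c_{\rm KL}.$$

**Step 2: Large errors are rare.** Let $\lambda/T\le u\le1$ and $\varepsilon=u/(2\lambda)\ge1/(2T)$. If $\Delta_t>u$, then by Lemma B.1 one of the channel errors of $\xi^t$ exceeds $\varepsilon$ at $\pi^t$. Apply Lemma B.3 to each channel. Since $R/\varepsilon^2\ge1$,

$$\#\{t\le T:\Delta_t>u\}\le d_E\lceil R/\varepsilon^2\rceil\le8\lambda^2d_ER/u^2 .$$

For $u>1$ the count is zero. With $u_0=\lambda\sqrt{8d_ER/T}\ge\lambda/T$, we obtain

$$\sum_{t\le T}\Delta_t=\int_0^\infty\#\{t\le T:\Delta_t>u\}\,du\le Tu_0+\frac{8\lambda^2d_ER}{u_0}=2\lambda\sqrt{8d_ERT}\le A_T.\tag{7}$$

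By Lemma B.2, $\xi^*$ is feasible in every planning step. The total reward is a function of $\tau$ with values in $[0,H]$, so

$$\max_\pi V^\pi(\xi^*)-V^{\pi^t}(\xi^*)\le V^{\pi^t}(\xi^t)-V^{\pi^t}(\xi^*)\le H\Delta_t .$$

Each warm-up episode costs at most $H$. Hence $PR(T)\le HA_T+(m-1)HS_T$.

**Step 3: The same errors pay for the switches.** Suppose that epoch $e$ collects episodes $n+1,\dots,n+j$ and is then ended by the test. Put $\beta=\beta_{e,j}\ge\beta_{e,0}$. Selection, termination and Lemma B.2 give, respectively,

$$\Gamma_n(\xi_e)\le\beta,\qquad\Gamma_{n+j}(\xi_e)>2\beta,\qquad\Gamma_{n+j}(\xi^*)\le\beta/8 .$$

By (5) and $\Gamma_n(\xi^*)\ge0$,

$$\sum_{t=n+1}^{n+j}X_t(\xi_e)>2\beta-\frac\beta8-\beta\ge14mB_0 .$$

Inequality (3) gives $X_t(\xi^t)\le(1+B_0)U_t\le2B_0U_t$. So the $U_t$ of this epoch sum to at least $7m$.

Let $N$ be the number of terminations in the first $T$ data-collection episodes. Combining (6), (7) and $\sum_{t\le T}U_t\le T$ yields

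$$7mN\le\sum_{t\le T}U_t\le2A_T+\min\{T,\log(1/\delta)\}\le2A_T+\sqrt{T\beta_T}\le3A_T .$$

An epoch that reaches its cap has $2^e\le T$, so there are at most $\log_2T$ such epochs. At most one epoch is unfinished. Therefore $S_T\le1+\log_2T+A_T/m$. ∎

The per-episode bounds $H\Delta_t$ and $H$ are nonnegative, so the same proof applies if $T$ counts all episodes, warm-up included.

## C Why the Sampled Convention Needs the Probability Floor

The following example shows that, in the sampled convention, the constant in (1) must depend on the probability floor, either directly or through $B_0$. Irrelevant noise in the observations shrinks sampled errors without making the problem easier.

**Proposition C.1.** *In the sampled convention, for every $T\ge2$ there is an instance satisfying Assumption 3.1 with*

$$H=2,\quad m=1,\quad B_0=2,\quad c_{\rm KL}=1,\quad|\Xi|=T+1,\quad d^W=d^G=0,$$

*on which Algorithm 1 has $PR(T)=T/4$ with probability at least $1-\delta$.*

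*Proof.* The adversary has one action and one observation. Step 1 has a fixed state, a fixed observation and no reward. Each policy picks an arm $i\in\{0,\dots,T\}$, which leads to state $s_i$. This state emits $(i,y,z)$, where $y\sim\mathrm{Bernoulli}(\mu_i)$ is the reward and $z$ is independent and uniform on $\{1,\dots,T\}$. The last action is fixed and leaves the state unchanged.

The true model, labelled $0$, has $\mu_0=1/2$ and $\mu_i=1/4$ for $i\ge1$. Model $k\in\{1,\dots,T\}$ changes $\mu_k$ to $3/4$. An additional unreachable state emits the model's label at step 2, so distinct models are at operator distance at least $1$. Log-likelihoods differ by at most $\log3$, and possible trajectories have probability at least $1/(4T)$. Thus (a)–(c) hold with $B_0=2$.

Fix two models and an arm. If their means agree at that arm, all sampled errors vanish. Otherwise the KL divergence is $\frac12\log3$, and the sampled errors of $J$ and $W$ are $0$ at step 1 and $1/(2T)$ at step 2. This proves (d). No channel error exceeds $1/(2T)$, so $d^W=d^G=0$.

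By Lemma B.2, with probability at least $1-\delta$ the true model is always feasible. Before each of the first $T$ episodes, some arm $k\ge1$ is unplayed. Model $k$ then has the same likelihood as the true model, so it is feasible at any planning step held at that time. The optimistic value is therefore $3/4$, and arm $0$ is never chosen. Every episode has regret $1/4$. ∎

The instance also meets the remaining hypotheses of Arora (2026). A constant adversary is posterior-Lipschitz. Weak revealing with window $\kappa=1$ constrains only differences between step-1 world channels, and these vanish. For fixed $\delta<1/3$ we have $\bar\beta_T=O(\log T)$, so (1) with a constant independent of $p=1/(4T)$ would give $PR(T)=\tilde O(\sqrt T)$, contradicting the proposition.
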